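# On the Cost of Stopping at Ruin in Adaptive Monte Carlo Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Monte Carlo methods for catastrophic risk portfolios differentiate a simulated path up to its ruin time. Ermoliev, Ermolieva, MacDonald and Norkin state that this gives unbiased subgradients for generalized differentiable reserves. A concave Lipschitz objective could then be maximized to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ simulations in any dimension. The statement fails, and we show that no black-box method has this rate.

We assume a fixed horizon, 1-Lipschitz reserves and payoffs, payoff jumps of at most 1, and an objective that is concave on the unit ball of $\mathbb R^d$. Each reserve lies within $u$ of zero with probability at most $\kappa u$, where $\kappa\le1$. The pathwise method, slightly randomized, attains accuracy of order $\kappa$ at a cost independent of $d$. No method attains accuracy $\kappa/400$ at such a cost. For $\varepsilon\le\kappa/400$ and $d\ge3\varepsilon^{-4}\log d$, $d\ge2$, the optimal number of evaluations is of order $\kappa\sqrt d\,\varepsilon^{-3}$, up to a factor $\sqrt{\log d}$.

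**Keywords:** Ruin time, Stochastic optimization, Adaptive Monte Carlo, Generalized differentiability, Lower bounds, Common random numbers.

## 1 Introduction

Stochastic gradient methods are attractive for large portfolios because their rate does not depend on the number of decision variables. With bounded unbiased subgradients, a concave function on the unit ball is maximized to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps, and this order is optimal [2].

Ruin introduces a difficulty: the time at which a simulated path ends depends on the decision. Ermoliev, Ermolieva, MacDonald and Norkin [1] study such objectives for generalized differentiable (GD) reserves, a class chosen to accommodate deductibles and reinsurance caps. Their Theorem 4.2 asserts that a subgradient is obtained by differentiating each path with its ruin time held fixed and then averaging. This omits the contribution of paths whose ruin time changes. Bias of this kind is well known in perturbation analysis [3], and it can lead the method of [1] to a worst portfolio.

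Several remedies exist. Under smoothness assumptions, the missing term is a surface integral [4] and can be estimated by kernel methods [5]. Without smoothness, one can mollify the objective and take finite differences [6], [7], which brings powers of the dimension into the bounds. The same choice between biased derivatives and noisy differences arises for differentiable simulators in control [8].

These results leave open whether a dependence on the dimension is necessary when exact derivatives of every path are available. The lower bounds for biased derivatives in [9] let the oracle make errors, whereas here all its answers are exact. The sample bounds for discontinuous objectives in [10], [11] use a bounded VC dimension or an inner-product structure, which general GD reserves need not have. For the class considered here we know of no earlier lower bound beyond $\varepsilon^{-2}$.

This paper determines how far the method of [1] can be improved in the black-box model of Section 2. Its error, of order $\kappa$, turns out to be the best possible at a cost independent of the dimension. Below that level, and in high dimension, the cost is essentially $\kappa\sqrt d\,\varepsilon^{-3}$.

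The closest work in technique is that of Risteski and Li [12] on approximately convex functions. We borrow their ideas of hiding a valley in a narrow cone and of converting a uniform error into a gradient error by smoothing. Random hidden directions protected by a convex "wall" appear in [13], and rarely informative samples appear in [14]. The new step in the lower bound is an exact splitting of a convex function into a part that conceals the directions and small corrections that are carried by ruin events.

Section 2 specifies the model. Section 3 proves the lower bounds, and Section 4 gives the matching method. Section 5 contains the counterexample to [1, Theorem 4.2]. Section 6 discusses the limits of the results.

## 2 Stochastic Optimization Model

### 2.1 Risk Reserves

We follow [1, Section 4.1]. Let $X$ be the Euclidean unit ball of $\mathbb R^d$, and fix a horizon $T\ge2$. A decision $x$ and a scenario $\omega$ determine reserves $V^t(x,\omega)$ and payoffs $f^t(x,\omega)$, $t=0,\dots,T-1$. Put
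$$\tau(x,\omega)=\min\bigl[T-1,\ \min\{t:V^t(x,\omega)<0\}\bigr],$$
$$f(x,\omega)=f^{\tau(x,\omega)}(x,\omega),\qquad F(x)=\mathbf Ef(x,\omega).$$
All functions are jointly measurable, and the payoffs are integrable. For a given $\kappa\in(0,1]$ we assume the following.

**(A1)** The functions $V^t(\cdot,\omega)$ and $f^t(\cdot,\omega)$ are GD and 1-Lipschitz on $\mathbb R^d$, and $|f^t-f^s|\le1$.

**(A2)** $\mathbf P\{|V^t(x,\omega)|\le u\}\le\kappa u$ for all $x$, $t$ and $u>0$.

**(A3)** $F$ is concave on $X$.

We use only the following properties of GD functions, listed in [1, Section 4.1]. The class contains the convex and the continuously differentiable functions. It is closed under maxima, minima and composition. Generalized gradients equal the ordinary gradient almost everywhere.

Condition (A2) strengthens the assumption $\mathbf P\{V^t=0\}=0$ of [1], and (A3) removes the difficulty of local maxima.

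### 2.2 Methods

A method has access to independent scenarios $\omega_1,\omega_2,\dots$. In one *evaluation* it chooses $x\in\mathbb R^d$ and an index $i$. It receives the values and generalized gradients at $x$ of all $V^t(\cdot,\omega_i)$ and $f^t(\cdot,\omega_i)$. The answer is local: it depends only on the germs of these functions at $x$. The lower bounds hold even if the germs themselves are returned.

The method knows $d,T,\kappa,\varepsilon$ and learns about the functions only through evaluations. It may be randomized and adaptive. It may also return to a scenario any number of times, so common random numbers are allowed.

An output $\hat x\in X$ is an *$\varepsilon$-solution* if $F(\hat x)\ge\max_XF-\varepsilon$. Let $K(d,\kappa,\varepsilon)$ be the least number of evaluations with which some method finds an $\varepsilon$-solution, with probability at least $2/3$, for every problem satisfying (A1)–(A3).

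Below, $c>0$ denotes absolute constants and $C$ denotes constants depending only on $T$. We write $[z]_u=\max\{-u,\min\{z,u\}\}$.

## 3 Probability of Ruin and Lower Bounds

Let $Q\ge1$ bound the number of evaluations. Throughout this section assume
$$0<\varepsilon\le\kappa/400,\qquad d\ge2,\qquad d\ge\varepsilon^{-2}\log(dQ).\tag{1}$$
Define
$$\beta=400\varepsilon,\qquad k=\lfloor(\kappa/\beta)^2\rfloor,\qquad\gamma=k^{-1/2},\qquad w=\sqrt{8\log(dQ)/d}.$$
Then
$$\beta\le\beta/\kappa\le\gamma\le\min\{1,\sqrt2\,\beta/\kappa\},\qquad w\le\beta/100,\qquad k\le d/2,\qquad d\ge32.\tag{2}$$

The problems are indexed by matrices $\Theta$ with orthonormal columns $\theta_1,\dots,\theta_k\in\mathbb R^d$. Write $y_j=\langle\theta_j,x\rangle$. For $R\subset\{1,\dots,k\}$ let $\theta_R=(\theta_j)_{j\in R}$ and
$$\nu_R(x)=\sqrt{\beta^2+\operatorname{dist}(x,\operatorname{span}\theta_R)^2},$$
$$X_R=\{x\in X:\ |y_j|<w\,\nu_R(x)\text{ for all }j\notin R\}.$$
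The set $X_R$ is relatively open in $X$, and $\nu_R\le\sqrt2$ on $X$.

A method that knows only $\theta_R$ is unlikely to find a point of $X$ outside $X_R$. The first lemma uses ruin events to make each direction expensive to learn.

**Lemma 3.1** *Let $0<\eta\le1/k$. Suppose that GD functions $A,D_0,\dots,D_k$, depending measurably on $\Theta$, and their sum $G$ have these properties.*

*(i) On $X$, the function $G$ is convex, $A$ is 3-Lipschitz, and each $D_j$ is $2\beta\gamma$-Lipschitz with $|D_j|\le\eta$.*

*(ii) For every $R$, the functions $A$ and $D_j$, $j\in R$, coincide on $X_R$ with functions determined by $\theta_R$ alone.*

*(iii) If $|R|\le k/2$, then $G\ge\min_XG+\beta/20$ on $X_R$.*

*Consider a method making at most $Q$ evaluations of at most $1/(2\eta)$ scenarios. There is a problem satisfying (A1)–(A3), with $F=-1/2-G/16$ on $X$, for which the method finds an $\varepsilon$-solution with probability at most $1/4$.*

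**Proof.** Compose all functions with the projection $\Pi x=x/\max\{1,|x|\}$. They remain GD, and the bounds in (i) now hold on $\mathbb R^d$.

Let $\omega=(J,U)$, where $J$ is uniform on $\{0,\dots,k\}$ and $U$ is independent and uniform on $[-2/\kappa,2/\kappa]$. Put
$$H=\frac{(k+1)\eta}{4\kappa}\le\frac1{2\kappa},\qquad s_j(x)=\frac{(k+1)D_j(x)}{4\kappa}.$$
Call a scenario *critical* if $|U|\le H$. Define
$$V^0=U-\mathbf 1\{|U|\le H\}\,s_J(x),\qquad f^0=-A/16-1,$$
$$V^t=1/\kappa,\qquad f^t=-A/16\qquad(t\ge1).$$

The Lipschitz constant of $s_j$ is at most $\beta\gamma k/\kappa=\beta/(\gamma\kappa)\le1$, so (A1) holds. The density of $U$ is $\kappa/4$. The event $|V^0|\le u$ implies $|U|\le u$ or $|U-s_J|\le u$, so (A2) holds.

Since $|s_J|\le H$, ruin occurs exactly when $U<s_J(x)$. Its probability is
$$\frac12+\frac\kappa4\,\mathbf Es_J(x)=\frac12+\frac1{16}\sum_{j=0}^kD_j(x).$$
Hence $F=-1/2-G/16$, and (A3) holds.

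Now choose $\Theta$ uniformly at random. We may assume that the method uses the first $\lfloor1/(2\eta)\rfloor$ scenarios. Let $R$ be the set of values of $J$ among the critical ones. This set is independent of $\Theta$.

A scenario is critical with $J=j$ with probability $\eta/8$, so $\mathbf P\{j\in R\}\le1/16$ for each $j$. By Markov's inequality, with probability at least $1-1/16-1/8$,
$$0\notin R\quad\text{and}\quad|R|\le k/2.\tag{3}$$

Fix scenarios satisfying (3), the internal randomness of the method, and $\theta_R$. Run the method with answers computed from the functions in (ii). This auxiliary run produces at most $Q+1$ points, including its output. None of them depends on the remaining columns of $\Theta$.

Each remaining column is uniform on the unit sphere of a space of dimension $n\ge d/2$. A coordinate of such a vector has modulus at least $w$ with probability at most $2\exp(-nw^2/2)$ [15]. Therefore $\Pi$ maps all the points into $X_R$, except with probability at most
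$$2k(Q+1)\exp(-dw^2/4)\le2/d\le1/16.$$

When this happens, the true and auxiliary germs agree at every evaluation, by (ii) and the relative openness of $X_R$. By induction the two runs coincide. By (iii), their output has error at least $\beta/320>\varepsilon$.

The probability of success, averaged over $\Theta$, is thus at most $1/16+1/8+1/16=1/4$. The same bound holds for some fixed $\Theta$. ∎

It remains to make $\eta$ small. The next lemma does this for a function with a valley of width $\beta$ along the hidden directions.

**Lemma 3.2** *If $w\le\beta^2/100$, the hypotheses of Lemma 3.1 can be satisfied with $\eta=3\beta^2\gamma w$.*

**Proof.** Note that $k\eta=3\beta^2w/\gamma\le3\beta w\le1$. Define
$$N(x)=\min_{a\in\mathbb R^k}\Bigl\{\sqrt{\beta^2+|x-\Theta a|^2}+w\|a\|_1\Bigr\},\tag{4}$$
$$G(x)=\Bigl(N(x)^2+\beta^2\sum_{j=1}^k(y_j-\gamma)^2\Bigr)^{1/2}.$$
The function $N$ is convex and 1-Lipschitz, with $N\ge\beta$ everywhere and $N\le\sqrt2$ on $X$. Hence $G$ is convex and $\sqrt2$-Lipschitz.

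Put $b_j=\beta^2y_j(y_j-2\gamma)$, so that $G^2=N^2+\beta^2+\sum_jb_j$. Set
$$z_j=[b_j]_{\eta N},\qquad A=\Bigl(G^2-\sum_{j=1}^kz_j\Bigr)^{1/2},$$
$$D_j=\frac{z_j}{2A}\quad(j\ge1),\qquad D_0=-\frac{(G-A)^2}{2A}.$$
Since $|\sum_jz_j|\le k\eta N\le3wN^2\le0.03\,G^2$, we have
$$A\ge0.98\,G\ge0.98\,N\ge0.98\,\beta.\tag{5}$$
All these functions are therefore well defined and GD. The identity $\sum_jz_j=G^2-A^2$ gives $G=A+D_0+\dots+D_k$.

*Property (i).* By (5), $|D_j|\le\eta$ for $j\ge1$. Also
$$|G-A|\le k\eta\le3\beta w,\qquad|D_0|\le\frac{(k\eta)^2}\beta=\eta\,\frac{3\beta w}{\gamma^3}\le\eta.$$

It suffices to bound gradients almost everywhere in $X$. Where $|b_j|\le\eta N$, we have $(y_j-\gamma)^2\le\gamma^2+3\gamma wN\le2\gamma^2$, so $|\nabla b_j|\le3\beta^2\gamma$. Elsewhere $|\nabla z_j|\le\eta$. Thus $|\nabla z_j|\le3\beta^2\gamma$ and $\sum_j|\nabla z_j|\le3\beta$. Using (5), we obtain
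$$|\nabla A|\le\frac{\sqrt2\,G+3\beta/2}A\le3,$$
$$|\nabla D_j|\le\frac{3\beta^2\gamma}{2A}+\frac{3\eta N}{2A^2}\le2\beta\gamma\qquad(j\ge1),$$
$$|\nabla D_0|\le\frac{(3+\sqrt2)|G-A|}A+\frac{3(G-A)^2}{2A^2}\le14w\le2\beta\gamma.$$

*Property (ii).* Let $N_R$ be the minimum in (4) over vectors $a$ supported in $R$. It is determined by $\theta_R$, and $N_R\ge\nu_R$.

Take $x\in X_R$ and a minimizer $a$ of this restricted problem. For $j\notin R$, the derivative in $a_j$ of the square root in (4) has modulus
$$\frac{|y_j|}{\sqrt{\beta^2+|x-\Theta a|^2}}\le\frac{|y_j|}{\nu_R(x)}<w.$$
So $a$ satisfies the optimality conditions of the unrestricted convex problem, and $N=N_R$ on $X_R$.

It follows that, on $X_R$ and for $j\notin R$,
$$|y_j|<wN\le\gamma/2.\tag{6}$$
Hence $|b_j|<\eta N$ and $z_j=b_j$ for these $j$. Consequently
$$A^2=N_R^2+\beta^2+\sum_{j\in R}\bigl(b_j-[b_j]_{\eta N_R}\bigr)\quad\text{on }X_R.$$
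The right side is determined by $\theta_R$. It is positive everywhere, by the argument for (5) and the inequality $\beta^2+\sum_{j\in R}b_j\ge0$. For $j\in R$ we also have $D_j=[b_j]_{\eta N_R}/(2A)$ on $X_R$. This proves (ii).

*Property (iii).* The point $x^*=\gamma\sum_j\theta_j$ belongs to $X$. Taking $a=(\gamma,\dots,\gamma)$ in (4) gives
$$G(x^*)\le\beta+w/\gamma\le1.01\,\beta.$$
If $x\in X_R$ and $|R|\le k/2$, then (6) gives $\sum_j(y_j-\gamma)^2\ge1/8$. Hence $G(x)\ge\beta\sqrt{9/8}>1.06\,\beta$. ∎

**Theorem 3.1** *Assume (1). Consider a method that makes at most $Q$ evaluations and uses at most $S$ scenarios.*

*(a) Let $d\ge\varepsilon^{-4}\log(dQ)$. If the method finds an $\varepsilon$-solution of every problem satisfying (A1)–(A3) with probability greater than $1/4$, then*
$$S\ge\frac{c\,\kappa}{\varepsilon^3}\sqrt{\frac d{\log(dQ)}}.$$

*(b) Under (1) alone, if the method has this guarantee for those problems in which $F$ is affine on $X$, then*
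$$S\ge\frac{c\,\kappa}{\varepsilon^2}\sqrt{\frac d{\log(dQ)}}.$$

**Proof of Theorem 3.1.** In case (a), $w\le\sqrt8\,\varepsilon^2\le\beta^2/100$. The two lemmas and (2) give
$$S>\frac1{6\beta^2\gamma w}\ge\frac\kappa{6\sqrt2\,\beta^3w}.$$

For (b), take $\eta=2\beta\gamma w\le1/k$ and
$$G=-\beta\gamma\sum_jy_j,\qquad D_j=-\beta\gamma\,[y_j]_{2w},\qquad D_0=0,\qquad A=G-\sum_jD_j.$$
The function $A$ is $\beta$-Lipschitz, and (i) holds. On $X_R$ we have $[y_j]_{2w}=y_j$ for $j\notin R$, which gives (ii).

Finally, $\min_XG=-\beta$. If $|R|\le k/2$ and $x\in X_R$, then
$$\gamma\sum_jy_j\le1/\sqrt2+\sqrt2\,w/\gamma<3/4.$$
So (iii) holds, and Lemma 3.1 gives $S>1/(4\beta\gamma w)\ge\kappa/(4\sqrt2\,\beta^2w)$. ∎

**Remark 3.1** In (b), the decision $x\in X$ enters the reserve through a single layer of a linear form, that is, through one deductible and one cap. The objective is affine, so no smoothness assumption on $F$ can remove the factor $\sqrt{d/\log(dQ)}$.

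**Remark 3.2** In [1] the payoffs are functions of the reserves observed so far. Our examples take this form after adding an initial period with the positive reserve $1+1/\kappa-A/16$.

## 4 Adaptive Monte Carlo Optimization

### 4.1 Smoothing

Put $m(x,\omega)=\min_t|V^t(x,\omega)|$. This function is 1-Lipschitz, and $\mathbf P\{m\le u\}\le T\kappa u$. The stopping times at $x$ and $y$ agree when $m(x,\omega)>|y-x|$. Hence
$$\bigl|F(y)-\mathbf Ef^{\tau(x,\omega)}(y,\omega)\bigr|\le T\kappa|y-x|.\tag{7}$$
In particular, $F$ is $(1+T)$-Lipschitz.

Let $0<\varepsilon\le1/4$, let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and define
$$\sigma=\frac\varepsilon{\sqrt{d+2\log(1/\varepsilon)}},\qquad\varphi^\sigma(x)=\mathbf E\varphi(x+\sigma Z).$$
We use three standard Gaussian facts [16].

- By concentration, $\mathbf P\{|\sigma Z|>2\varepsilon\}\le\varepsilon$.
- By the Poincaré inequality, $\operatorname{Var}\varphi(x+\sigma Z)\le\sigma^2$ for 1-Lipschitz $\varphi$.
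- By integration by parts and the Cauchy–Schwarz inequality, every Lipschitz $\varphi$ satisfies
$$\nabla\varphi^\sigma(x)=\sigma^{-1}\mathbf E[Z\varphi(x+\sigma Z)],\qquad|\nabla\varphi^\sigma(x)|^2\le\sigma^{-2}\operatorname{Var}\varphi(x+\sigma Z).\tag{8}$$

Let $\Pi'$ be the projection onto $X'=(1-2\varepsilon)X$. Consider the stochastic quasigradient procedure
$$x^0=0,\qquad x^{i+1}=\Pi'(x^i+\rho\,\xi^i),\qquad\hat x=\frac1n\sum_{i<n}x^i.\tag{9}$$

**Lemma 4.1** *Let $\Phi$ be $(1+T)$-Lipschitz on $\mathbb R^d$ and concave on $X$. Suppose that, given the past, $\xi^i$ has mean within $b$ of $\nabla\Phi^\sigma(x^i)$ and second moment at most $B^2$. If $\rho=1/(B\sqrt n)$, then*
$$\max_X\Phi-\mathbf E\Phi(\hat x)\le C\varepsilon+2b+B/\sqrt n.$$

**Proof.** Let $x,y\in X'$. If $|\sigma Z|\le2\varepsilon$, both $x+\sigma Z$ and $y+\sigma Z$ lie in $X$, and the gradient inequality for concave functions applies. The other event has probability at most $\varepsilon$. Since $|\Phi^\sigma-\Phi|\le C\varepsilon$, we get
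$$\Phi(y)-\Phi(x)\le\langle\nabla\Phi^\sigma(x),y-x\rangle+C\varepsilon.$$
Expanding $|x^{i+1}-y|^2$ and summing gives $\sum_{i<n}\mathbf E\langle\xi^i,y-x^i\rangle\le B\sqrt n$. Take $y$ to be $1-2\varepsilon$ times a maximizer, use $|y-x^i|\le2$, and apply Jensen's inequality. ∎

We also smooth the ruin event, on the finer scale $h=\varepsilon\sigma$. With $M_t=\min_{s\le t}V^s$,
$$f=f^0+\sum_{t=0}^{T-2}(f^{t+1}-f^t)\,\mathbf 1\{M_t\ge0\}.\tag{10}$$
Define $f_h$ by replacing each indicator with $\min\{1,\max\{0,M_t/h\}\}$, and let $F_h=\mathbf Ef_h$.

At each point $f_h$ is a convex combination of the $f^t$, and it equals $f$ where $m>h$. It is Lipschitz in $x$, and almost everywhere its gradient can be computed from one evaluation. We have
$$|F_h-F|\le T\kappa h,\qquad|\nabla f_h|\le1+Th^{-1}\mathbf 1\{m\le h\}.\tag{11}$$

### 4.2 Method

The direction $\xi$ at the current point $x$ is computed as follows.

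1. Draw a new scenario $\omega$ and evaluate it at $x$.
2. Put $\ell=\lceil1/\varepsilon\rceil$ if $m(x,\omega)\le3\varepsilon$, and $\ell=1$ otherwise.
3. With independent copies $Z_1,\dots,Z_\ell$ of $Z$ and the same $\omega$, put
$$\xi=\frac1\ell\sum_{j=1}^\ell\nabla f_h(x+\sigma Z_j,\omega).$$

Thus the additional evaluations are spent only on scenarios in which some reserve is close to zero.

**Lemma 4.2** *This computation takes at most $C$ evaluations on average, and*
$$|\mathbf E\xi-\nabla F^\sigma(x)|\le T\varepsilon,\qquad\mathbf E|\xi|^2\le C(1+\kappa/\sigma).$$

**Proof.** The mean cost is at most $2+3T\kappa\varepsilon\lceil1/\varepsilon\rceil\le C$.

Given $\omega$, the mean of $\xi$ is $\mu(\omega)=\nabla f_h^\sigma(x,\omega)$, whatever the value of $\ell$. By (8) and (11), the bias is at most $T\kappa h/\sigma\le T\varepsilon$. Conditional independence gives
$$\mathbf E|\xi|^2\le\mathbf E|\mu|^2+\mathbf E\bigl[\ell^{-1}|\nabla f_h(x+\sigma Z,\omega)|^2\bigr].\tag{12}$$

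If $m(x+\sigma Z,\omega)\le h$, then either $\ell^{-1}\le\varepsilon$ or $|\sigma Z|>2\varepsilon$. Applying (A2) conditionally on $Z$ yields
$$\mathbf E\bigl[\ell^{-1}\mathbf 1\{m(x+\sigma Z,\omega)\le h\}\bigr]\le2\varepsilon T\kappa h.$$
By (11), the last term of (12) is at most $C(1+\varepsilon\kappa/h)=C(1+\kappa/\sigma)$.

For the first term, let $v^t(\omega)=\mathbf E_ZV^t(x+\sigma Z,\omega)$, and let $\bar\tau$ be the stopping time computed from the numbers $v^t$. At $x+\sigma Z$ we have $f_h=f^{\bar\tau}$ unless $|V^t-v^t|\ge|v^t|-h$ for some $t$. In every case $|f_h-f^{\bar\tau}|\le1$. Since $h\le\sigma$, the Poincaré and Chebyshev inequalities give
$$\operatorname{Var}_Zf_h(x+\sigma Z,\omega)\le2\sigma^2+2\sum_t\min\{1,4\sigma^2/|v^t|^2\}.\tag{13}$$

If $|v^t|\le u$, then $|V^t(x+\sigma Z,\omega)|\le u+2\sigma$ with conditional probability at least $3/4$. So (A2) implies $\mathbf P\{|v^t|\le u\}\le3\kappa u$ for $u\ge2\sigma$. Therefore
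$$\mathbf E\min\{1,4\sigma^2/|v^t|^2\}\le\int_0^1\frac{6\kappa\sigma}{\sqrt s}\,ds=12\kappa\sigma.$$
By (8) and (13), $\mathbf E|\mu|^2\le2+24T\kappa/\sigma$. ∎

**Theorem 4.1** *Let $0<\varepsilon\le1/4$ and $0<\kappa\le1$. For the class (A1)–(A3) the following hold.*

*(a) If $\varepsilon\ge12T\kappa$, then $K(d,\kappa,\varepsilon)\le C\varepsilon^{-2}$ for all $d$. This is attained by pathwise derivatives taken at randomly perturbed points.*

*(b) In all cases,*
$$K(d,\kappa,\varepsilon)\le C\Bigl(\varepsilon^{-2}+\kappa\,\varepsilon^{-3}\sqrt{d+\log(1/\varepsilon)}\Bigr).$$

*(c) If $\varepsilon\le\kappa/400$, $d\ge2$ and $d\ge3\varepsilon^{-4}\log d$, then*
$$\frac{c\,\kappa}{\varepsilon^3}\sqrt{\frac d{\log d}}\ \le\ K(d,\kappa,\varepsilon)\ \le\ \frac{C\,\kappa\sqrt d}{\varepsilon^3}.$$

**Proof of Theorem 4.1.** (a) Take $\xi=\nabla f^t(y,\omega)$ with $y=x+\sigma Z$ and $t=\tau(y,\omega)$. By the theorems of Rademacher and Fubini, almost every $y$ is a point of differentiability of $F$ and of almost all the payoffs. At such a point, (7) bounds the bias of the pathwise derivative by $T\kappa$.

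Apply Lemma 4.1 with $b=T\kappa$ and $B=1$, replacing $\varepsilon$ by a sufficiently small multiple of it. After $C\varepsilon^{-2}$ steps the mean error is at most $\varepsilon/6+2T\kappa\le\varepsilon/3$. Markov's inequality gives (a).

(b) By Lemmas 4.1 and 4.2, the mean error after $n=\lceil(1+\kappa/\sigma)\varepsilon^{-2}\rceil$ steps is at most $C\varepsilon$, and the mean cost is at most $Cn$. Rescale $\varepsilon$ so that the mean error is at most one sixth of the target. Stop the run if its cost would exceed six times the bound on the mean cost. Each of the two causes of failure then has probability at most $1/6$.

(c) The upper bound follows from (b). Since $\kappa\sqrt d\,\varepsilon^{-3}\le d^2$, the lower bound is immediate if $K>d^2$. Otherwise apply Theorem 3.1(a) with $Q=d^2$ and $S=K$. ∎

The linear coverage functions of [1] give affine reserves, and a positive initial capital makes the decision $x=0$ safe. In that case the dimension can be avoided.

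**Theorem 4.2** *Assume (A1)–(A3) and $0<\varepsilon\le1/4$. Let every $V^t(\cdot,\omega)$ be affine, with $V^t(0,\omega)\ge v$ for a known $v>0$. Then $C'(\varepsilon^{-2}+\kappa\varepsilon^{-3})$ evaluations suffice to find an $\varepsilon$-solution with probability at least $2/3$, where $C'$ depends only on $T$ and $v$.*

**Proof of Theorem 4.2.** Let $r$ be uniform on $[1-\varepsilon,1]$, and put $\Phi(x)=\mathbf EF(rx)$. This function satisfies the hypotheses of Lemma 4.1, and $|\Phi-F|\le C\varepsilon$ on $X$. Define
$$a_t(x)=\max_{s\le t}\Bigl\{1-\frac{V^s(x,\omega)}{V^s(0,\omega)}\Bigr\},\qquad r_t(x)=\max\Bigl\{1-\varepsilon,\frac1{\max\{1,a_t(x)\}}\Bigr\}.$$
The function $a_t$ is positively homogeneous. So for $r\in(1-\varepsilon,1]$, the inequality $M_t(rx,\omega)\ge0$ is equivalent to $r\le r_t(x)$. Moreover, $r_t$ is $(1/v)$-Lipschitz.

Integrate (10) over $r$ and differentiate. For almost every $x$, the vector
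$$r\,\nabla f^t(rx,\omega)\big|_{t=\tau(rx,\omega)}+\frac1\varepsilon\sum_{t=0}^{T-2}(f^{t+1}-f^t)(r_t(x)x,\omega)\,\nabla r_t(x)$$
has mean $\nabla\Phi(x)$. It requires at most $T+1$ evaluations, since one evaluation determines all the affine reserves.

The sum vanishes unless some reserve has a zero between $(1-\varepsilon)x$ and $x$. That event has probability at most $T\kappa\varepsilon|x|$. Computed at $x^i+\sigma Z$, the vector therefore has mean $\nabla\Phi^\sigma(x^i)$ and second moment at most $C'(1+\kappa/\varepsilon)$. Apply Lemma 4.1 with $b=0$, rescale $\varepsilon$, and use Markov's inequality. ∎

## 5 An Example

The bias in Theorem 4.1(a) can reverse the direction of search. An insurer with unit capital covers a share $q\in[0,1]$ of a net loss $U$ that is uniform on $[0,2]$. If it survives, it earns $2q$ in the next period. Thus $T=2$ and
$$V^0=1-qU,\qquad V^1=V^0+2q,\qquad f=V^\tau.$$
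The reserves are affine and bounded, and each equals zero with probability zero for every $q\in[0,1]$. The hypotheses of [1, Theorem 4.2] are therefore satisfied.

Direct calculation gives
$$F(q)=1+\min\{q,1-q\},$$
with its maximum at $q=1/2$. The pathwise derivative is $-U+2\cdot\mathbf 1\{qU\le1\}$. Its mean is $\min\{1,1/q-1\}\ge1-q$. On $(1/2,1)$ this mean is positive, although $F'=-1$. So the formula $\partial F=\mathbf E\,\partial f$ of [1, Theorem 4.2(b)] fails.

Projected ascent along these derivatives satisfies
$$\mathbf E[(1-q_{i+1})^2\mid q_0,\dots,q_i]\le(1-2\rho_i)(1-q_i)^2+4\rho_i^2.$$
If $\sum\rho_i=\infty$ and $\sum\rho_i^2<\infty$, the supermartingale convergence theorem gives $q_i\to1$ almost surely. The limit is a global minimizer of $F$.

## 6 Concluding Remarks

For a fixed horizon and under (A1)–(A3), the cost of stopping at ruin changes abruptly when the required accuracy reaches the order of $\kappa$. Above this level, the ruin time can be treated as fixed. Below it, every black-box method has a cost that grows with the dimension, even for an affine objective.

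The lower bounds concern worst-case problems with nonlinear reserves and payoffs that are accessible only through evaluations. They do not exclude faster methods that exploit known contract formulas, as Theorem 4.2 illustrates.

Three points remain open. The bounds in Theorem 4.1(c) differ by $\sqrt{\log d}$. They are matched only when $d/\log d$ is at least of order $\varepsilon^{-4}$. Finally, our method reuses scenarios. With one evaluation per scenario, the same proof replaces $\varepsilon^{-3}$ by $\varepsilon^{-4}$ in the upper bound, and we do not know whether this loss is necessary.
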